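# Cross-convolution estimation in partially linear models: sharp tail and code-accuracy thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the coefficient $\theta_0$ of a partially linear model whose treatment innovation is independent of the covariates and has unknown law. CausalSmith (2026) obtained mean-squared error $\Theta(1/n)$ under three conditions: a sub-Gaussian innovation, a $k$th cumulant of modulus at least $\delta$, and an $L^1$ treatment-code error exponentially small in a power of $1/\delta$. We construct one estimator that recovers this guarantee and extends it to much larger classes.

Let $\sigma^2$ bound the innovation variance, let $\ell$ and $\varepsilon$ bound the $L^\infty$ and $L^1$ code errors, and put $h_0=(\delta/\sigma^2)^{1/(k-2)}$. For $3\le k\le10$, two sharp thresholds hold. First, sub-Gaussianity can be weakened to the tail of a Poisson law with jump $\tau<h_0$, whereas $\tau>h_0$ excludes every polynomial rate. Second, if the characteristic function is log-integrable, no exponential moment is needed: the rate is $1/n$ when $2(\ell+\varepsilon)<h_0$ and no better than $n^{-4/5}$ when $2(\ell+\varepsilon)>h_0$.

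For log-integrable innovations with finite variance and tails heavier than Poisson, the rate $1/n$ holds with no cumulant condition and any bounded code error.

## 1 Introduction

In the partially linear model one observes $O=(X,T,Y)$, where
$$T=g_0(X)+\eta,\qquad Y=q_0(X)+\theta_0\eta+\xi,\qquad E[\xi\mid X,T]=0. \tag{1}$$
The analyst is supplied with an approximation $\bar g$ of $g_0$, called the treatment code. The root-$n$ guarantees of double machine learning and its higher-order versions need the code error to vanish polynomially.

Theorem 3 of CausalSmith (2026), cited below as CS, shows that a small fixed error can be tolerated. It assumes that $\eta$ is independent of $X$, sub-Gaussian and cumulant-separated. Its estimator integrates around a complex zero of $M(z)=Ee^{z\eta}$. That construction is unavailable for Laplace or gamma innovations, whose transforms have no zero, and for laws without exponential moments.

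This paper proves four results. They involve a scale $h_\star$, which equals $h_0$ for $3\le k\le10$ and is a fixed multiple of $h_0$ for each larger $k$.

1. The conclusion of CS holds when sub-Gaussianity is weakened to $\log M(x)=O(e^{\tau|x|})$ with $\tau<h_\star$. The outcome noise needs only four moments.
2. Call the innovation *rough* if its characteristic function has a convergent logarithmic integral. For rough cumulant-separated innovations, the rate $1/n$ needs only a moment of order above $k$ and the explicit gate $2(\ell+\varepsilon)<h_\star$.
3. For rough innovations with tails heavier than Poisson, neither a gate nor a cumulant condition is needed. If $g_0$ is bounded, one may take $\bar g=0$ and discard the covariates.
4. The first result fails for $\tau>h_0$, and the second fails for $2(\ell+\varepsilon)>h_0$.

**Estimator in words.** Let $Z=T-\bar g(X)$. Consider the law of $Z$, and the same law weighted by $Y-\theta_0Z$. Each is the innovation law convolved with a measure on $[-\ell,\ell]$. Convolving each with the other's compactly supported factor gives an equation from which the innovation law has disappeared. The estimator minimizes a weighted norm of the sample version of this equation. It does not use $k$, $\delta$ or any tail parameter.

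Section 2 discusses earlier work, and Section 3 defines the classes. Section 4 treats identification, and Section 5 states the main theorem. Sections 6 and 7 give comparisons and converses, and Section 8 lists open points. All proofs are in the appendices.

## 2 Related work

Residualized estimation of $\theta_0$ goes back to Robinson (1988) and underlies Chernozhukov et al. (2018). Mackey et al. (2018) showed that non-Gaussian treatment noise permits second-order orthogonality. In the structure-agnostic framework of Balakrishnan et al. (2023), Jin et al. (2025) obtained the ACE estimators, whose bias bound is a fixed power of the code error. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) sharpen the way learner errors enter the risk. The closest result is CS, whose transform factorization and residue argument are reused here.

| Guarantee | Innovation | Code requirement for rate $1/n$ |
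|---|---|---|
| ACE | sub-Gaussian, separated | polynomially vanishing error |
| CS | sub-Gaussian, separated | small fixed $L^1$ error |
| Theorem 2(a) | Poisson tail with jump below $h_\star$, separated | small fixed $L^1$ error, or $2(\ell+\varepsilon)<h_\star$ |
| Theorem 2(b) | rough, finitely many moments, separated | $2(\ell+\varepsilon)<h_\star$ |
| Theorem 2(c) | rough, finite variance, heavier than Poisson | any bounded error |

Identification of a slope from non-Gaussianity dates at least to Reiersøl (1950). Nath and Yuan (2026) recover finite sets of candidate slopes from cumulants in linear latent-variable models. Bodik and Thams (2026) use heavy tails to remove confounding, which may be unbounded, by selecting extreme treatments. Theorem 2(c) assumes bounded confounding and obtains the parametric rate uniformly over a nonparametric class.

The estimating equation adapts the cross-relation of blind channel identification (Xu et al., 1995). It is also related to functional differencing (Bonhomme, 2012) and to deconvolution with unknown noise (Gassiat et al., 2022).

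On the analytic side, a convergent logarithmic integral forces weighted limits of band-limited functions to be entire. This idea comes from the work of Krein and of Levinson and McKean (1964); see Koosis (1988). Bounding cumulants through zero-free regions continues Marcinkiewicz (1939), Ostrovskii (1962), Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). The last paper treats zero-free strips under $\log\log M(x)=o(|x|)$, with unspecified constants. Lemma 3 is the explicit variant needed here.

The lower bounds use hidden covariate labels, as in Robins and Ritov (1997), and moment matching, as in Cai and Low (2011) and Jin et al. (2025).

## 3 Setup and assumptions

Constants $c,C>0$ may change between occurrences. They depend on the class parameters and the radii, but not on $n$, the code or the covariate space. Write $\nu$ for the law of $\eta$, $\phi(t)=M(it)$ for its characteristic function and $\kappa_j$ for its cumulants. Where $M$ is not analytic, $M'(it)$ means $E[\eta e^{it\eta}]$.

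### 3.1 Fixed-code decision problem

Fix positive constants $C_\theta,C_q,C_\xi,\sigma$, radii $0<\varepsilon\le\ell$ and a deterministic measurable code $\bar g$. Let $\mathcal N_\sigma$ be the set of centered laws with variance at most $\sigma^2$.

**Assumption 1** (Sampling and structure). *The observations $O_1,\dots,O_n$ are i.i.d. and satisfy (1), with $\eta$ independent of $X$ and $\nu\in\mathcal N_\sigma$.*

**Assumption 2** (Ranges). *$|\theta_0|\le C_\theta$, $|q_0(X)|\le C_q$ almost surely, and $E\xi^4\le C_\xi^4$.*

**Assumption 3** (Code radii). *The error $D=g_0(X)-\bar g(X)$ satisfies $|D|\le\ell$ almost surely and $E|D|\le\varepsilon$.*

**Definition 1** (Minimax risk). *For $\mathcal N\subset\mathcal N_\sigma$, let $\mathcal P(\mathcal N)$ be the set of laws satisfying Assumptions 1–3 with $\nu\in\mathcal N$. Put*
$$\mathfrak R_n(\mathcal N)=\inf_{\tilde\theta}\sup_{P\in\mathcal P(\mathcal N)}E_P(\tilde\theta-\theta_0)^2 .$$

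### 3.2 Innovation classes

**Definition 2** (Innovation classes). *The following are subsets of $\mathcal N_\sigma$.*

- *$\mathcal N_{\rm sep}$: for fixed $k\ge3$, $\delta>0$, $p>k$ and $C_\eta$, one has $|\kappa_k|\ge\delta$ and $E|\eta|^p\le C_\eta$.*
- *$\mathcal N_{\rm light}(\tau)$: for fixed $\tau>0$ and $C_M$, one has $\log M(x)\le C_Me^{\tau|x|}$ for all real $x$.*
- *$\mathcal N_{\rm rough}$: for a fixed finite function $A$ with $A(u)\to0$ as $u\to\infty$,*
$$\int_{|t|\ge u}\log\frac1{|\phi(t)|}\,\frac{dt}{1+t^2}\le A(u)\qquad(u\ge0).$$
- *$\mathcal N_{\rm heavy}$: one has $P(|\eta|\ge x)\ge w(x)$ for $x\ge2$, where $w>0$ is fixed and*
$$\liminf_{x\to\infty}\frac{\log(1/w(x))}{x\log x}=0 .$$

The set $\mathcal N_\sigma$ is weakly compact, and all four subclasses are weakly closed. Closedness follows from uniform integrability, Fatou's lemma and, for the last class, the portmanteau theorem.

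Chernoff's bound at $\tau^{-1}\log x$ shows that a law in $\mathcal N_{\rm light}(\tau)$ satisfies
$$P(|\eta|\ge x)\le2\exp\{C_Mx-\tau^{-1}x\log x\},\qquad x\ge1. \tag{2}$$
To leading order, this is the tail of a Poisson variable with jump $\tau$. For $a>1$, any bound $Ee^{|\eta/\psi|^a}\le2$ gives the light-tail condition for every $\tau>0$, with a suitable $C_M$. CS treats $a=2$.

**Definition 3** (Critical scale). *Let $\rho_1(t)=\{4\cosh^2(t/2)\}^{-1}$ be the logistic density, and let $\rho=\rho_1*\rho_1$. Put*
$$c_k=\max\Big\{1,\ \sup_t\frac{|\rho^{(k-2)}(t)|}{\rho(t)}\Big\},\qquad h_0=\Big(\frac{\delta}{\sigma^2}\Big)^{1/(k-2)},\qquad h_\star=c_k^{-1/(k-2)}h_0 .$$

Thus $h_0$ is the jump of the centered Poisson law with variance $\sigma^2$ and $k$th cumulant $\delta$.

## 4 Cross-convolution and identification

For a finite signed measure $\zeta$, write $L_\zeta(z)=\int e^{zx}\zeta(dx)$. Put $b(X)=q_0(X)-\theta_0D$ and $C_b=C_q+C_\theta\ell$. Then
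$$Z=\eta+D,\qquad Y=\theta_0Z+b(X)+\xi,\qquad |b(X)|\le C_b .$$

Let $\Pi$ be the set of probability measures on $[-\ell,\ell]$ with first absolute moment at most $\varepsilon$. Let $\mathcal B$ be the set of signed measures on $[-\ell,\ell]$ with total variation at most $C_b$. The true parameter is
$$\omega_0=(\theta_0,\mu_0,\beta_0)\in\Omega=[-C_\theta,C_\theta]\times\Pi\times\mathcal B,$$
where $\mu_0$ is the law of $D$ and $\beta_0(\cdot)=E[b(X)1\{D\in\cdot\}]$. For $\omega=(\theta,\mu,\beta)\in\Omega$, define the signed measures
$$\Psi_\omega(\cdot)=(Y-\theta Z)\,\mu(\cdot-Z)-\beta(\cdot-Z),\qquad S_\omega=E\Psi_\omega .$$

**Lemma 1** (Cross-convolution identity). *One has $S_{\omega_0}=0$. If $\theta\ne\theta_0$, then*
$$L_{S_\omega}=(\theta_0-\theta)\{L_\mu L_{\mu_0}M'-L_\lambda M\}$$
*for a signed measure $\lambda$ on $[-2\ell,2\ell]$ with total variation at most $\ell+2C_b/|\theta-\theta_0|$. The identity holds on the imaginary axis, and on $\mathbb C$ if $M$ is entire.*

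The problem is therefore to keep the bracket away from zero. Define
$$\|f\|_0^2=\frac1\pi\int\frac{|f(it)|^2}{1+t^2}\,dt,\qquad \|f\|_R=\sup_{|z|\le R}|f(z)|\quad(R\ge1).$$

**Definition 4** (Separation and masking). *For $R=0$, and for $R\ge1$ when $M$ is entire, put*
$$s_R(\nu)=\inf\|L_{\mu_1}L_{\mu_2}M'-L_\lambda M\|_R .$$
*The infimum is over $\mu_1,\mu_2\in\Pi$ and all finite signed measures $\lambda$ on $[-2\ell,2\ell]$. Call $\nu$ masked if $M$ is entire and, for some $\mu_1,\mu_2\in\Pi$, the product $L_{\mu_1}L_{\mu_2}$ vanishes at every zero of $M$.*

The total variation of $\lambda$ is unrestricted in this definition. This is what turns a positive $s_R$ into a parametric rate.

**Theorem 1** (Uniform identification). *Let $\mathcal N$ be weakly closed.*

1. *Suppose $\mathcal N\subset\mathcal N_{\rm light}(\tau)$ contains no masked law. Then $\inf_{\mathcal N}s_R>0$ for some $R\ge1$.*
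2. *Suppose $\mathcal N\subset\mathcal N_{\rm rough}$ and $\inf_{\mathcal N}s_0=0$. Then $\mathcal N$ contains a masked law that satisfies $\log M(x)=O(e^{\tau|x|})$ for every $\tau>2(\ell+\varepsilon)$.*

Part 2 assumes no exponential moment. It derives a Poisson-type tail from the failure of separation.

## 5 Main fixed-separation result

Two analytic bounds decide when a cumulant-separated law can be masked. The first limits the zeros that a code error can produce.

**Lemma 2** (Zero-free nuisance strip). *For $\mu\in\Pi$, the function $L_\mu$ has no zero in $|\operatorname{Im}z|<\pi/(\ell+\varepsilon)$. For real $x$ it satisfies $L_\mu(x)\ge e^{-\varepsilon|x|}$.*

The second converts a zero-free strip into a cumulant bound.

**Lemma 3** (Cumulants and zero-free strips). *Suppose $\log M(x)=O(e^{\tau|x|})$ on $\mathbb R$, and $M$ has no zero in $|\operatorname{Im}z|<y_0$, where $0<y_0\le\infty$. Then*
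$$|\kappa_k|\le c_k\max\{\tau,2\pi/y_0\}^{k-2}\kappa_2 .$$
*Every $c_k$ is finite, and $c_k=1$ for $3\le k\le10$.*

For a measure $\zeta$, put $\|\zeta\|=\|L_\zeta\|_0$. Then $\|\zeta\|^2=\iint e^{-|x-y|}\zeta(dx)\zeta(dy)$, so $\|\zeta\|$ is at most the total variation of $\zeta$. Let $\mathbb P_n$ denote the sample average.

**Algorithm 1** (Cross-convolution estimator).

1. Form $Z_i=T_i-\bar g(X_i)$ and $\widehat S_\omega=\mathbb P_n\Psi_\omega$.
2. For $j\in\mathbb Z$, put $\chi_j(x)=(1-|x-j|)_+$ and $\hat p_j=\mathbb P_n1\{|Z-j|\le1+\ell\}$.
3. Define
$$Q_n(\omega)=\|\widehat S_\omega\|^2+\sum_{j:\,\hat p_j>0}\frac{\|\chi_j\widehat S_\omega\|^2}{(1+j^2)\sqrt{\hat p_j}} .$$
4. Return $\hat\theta_n$, the smallest minimizer of $\theta\mapsto\min_{\mu\in\Pi,\,\beta\in\mathcal B}Q_n(\theta,\mu,\beta)$ on $[-C_\theta,C_\theta]$.

With the weak topology on measures, $\Omega$ is compact and metrizable. The criterion is continuous in $\omega$ and Borel in the data, so $\hat\theta_n$ exists and is measurable. The inner minimization is convex. The second term of $Q_n$ upweights sparsely populated regions, which lets the same statistic serve light and heavy tails.

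**Theorem 2** (Fixed-code root-$n$ minimaxity). *Let $\mathcal N$ be nonempty, and suppose that one of the following holds.*

- ***(a) Light tails.*** *$\mathcal N=\mathcal N_{\rm sep}\cap\mathcal N_{\rm light}(\tau)$ with $\tau<h_\star$. Either $2(\ell+\varepsilon)<h_\star$, or $\ell$ is arbitrary and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\ell$ and $\mathcal N$.*
- ***(b) No exponential moments.*** *$\mathcal N=\mathcal N_{\rm sep}\cap\mathcal N_{\rm rough}$ and $2(\ell+\varepsilon)<h_\star$.*
- ***(c) No gate.*** *$\mathcal N=\mathcal N_{\rm rough}\cap\mathcal N_{\rm heavy}$, and the radii are arbitrary.*

*Then, for all $n\ge1$,*
$$\frac cn\le\mathfrak R_n(\mathcal N)\le\sup_{P\in\mathcal P(\mathcal N)}E_P(\hat\theta_n-\theta_0)^2\le\frac Cn .$$

By Markov's inequality, the $(1-\gamma)$-quantile of the absolute error is at most $\sqrt{C/(\gamma n)}$ for every $\gamma\in(0,1)$.

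## 6 Comparison with the contour and ACE guarantees

CS assumes $|g_0|,|\bar g|\le C_g$, sub-Gaussian $\xi$, $Ee^{\eta^2/\psi_\eta^2}\le2$ and $|\kappa_k|\ge\delta$. Its Lemma 3 states that, for centered $\eta$, the last two conditions give $M$ a zero of modulus at most
$$R_0=(2^{k+4}k!\,\psi_\eta^2/\delta)^{1/(k-2)} .$$
Its gate is $\varepsilon\le\{4R_1e^{2C_gR_1}\}^{-1}$, with $R_1=R_0+1$.

**Proposition 1** (The sub-Gaussian class). *Let $\mathcal N$ consist of the centered laws with $Ee^{\eta^2/\psi_\eta^2}\le2$ and $|\kappa_k|\ge\delta$, and suppose it is nonempty. The conclusion of Theorem 2 holds whenever $\varepsilon<\ell/(e^{\ell R_0}-1)$.*

For $\ell=2C_g$ this gate exceeds that of CS, because $\ell/(e^{\ell R_0}-1)\ge1/(R_0e^{\ell R_0})$. Hence $\hat\theta_n$ attains the $C/n$ bound on the whole class of CS, including its ACE subclass.

The gate $2(\ell+\varepsilon)<h_\star$ is of a different kind, since it also restricts $\ell$. For $k=3$ it reads $\ell+\varepsilon<\delta/(2\sigma^2)$ and involves no tail constant.

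## 7 Poisson benchmarks and heavy-tailed examples

Laws close to Poisson show that the thresholds cannot be raised above $h_0$.

**Theorem 3** (Sharpness). *Suppose the covariate space contains infinitely many measurable singletons. The following hold for all large $n$, with a constant $C_0$ that does not depend on $n$.*

- ***(Code threshold.)*** *If $2(\ell+\varepsilon)>h_0$, $C_\eta\ge C_0$ and $A(u)\ge C_0/(1+u)$, then*
$$\mathfrak R_n(\mathcal N_{\rm sep}\cap\mathcal N_{\rm rough})\ge cn^{-4/5}.$$
- ***(Tail threshold.)*** *If $\tau>h_0$ and $C_\eta,C_M\ge C_0$, then for all radii $0<\varepsilon\le\ell$,*
$$\mathfrak R_n(\mathcal N_{\rm sep}\cap\mathcal N_{\rm light}(\tau))\ge\exp\{-C\log n/\log\log n\}.$$

The conditions involving $C_0$ only ensure that the class is wide enough to contain the examples. For $3\le k\le10$, Theorems 2 and 3 locate both thresholds exactly. The second bound also applies to $\mathcal N_{\rm sep}$, so roughness cannot be deleted from Theorem 2(b).

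Roughness holds for many familiar laws. Every centered law with $\eta\ge-a$ is rough for some $A$. Indeed, inequality (4) below, applied to $z\mapsto Ee^{-z(\eta+a)}$ at $z=1$, bounds its logarithmic integral by $\pi a$. Roughness is also preserved by reflection and convolution. Theorem 2(c) therefore covers centered exponential, gamma, geometric, lognormal, Laplace and finite-variance Pareto innovations.

Student laws are not rough. Their polynomial tails still give the parametric rate up to logarithms.

**Proposition 2** (Polynomial tails without roughness). *Fix $c_0,a>0$. Let $\mathcal N$ consist of the laws in $\mathcal N_\sigma$ with $P(|\eta|\ge x)\ge c_0x^{-a}$ for all $x\ge1$. For arbitrary radii, every $a'>a$ and all $n\ge2$,*
$$\sup_{P\in\mathcal P(\mathcal N)}E_P(\hat\theta_n-\theta_0)^2\le C(\log n)^{2a'}/n .$$

## 8 Limitations and future work

The constants $C$ and $\varepsilon_0$ in Theorem 2 come from compactness and are not explicit. The cases of equality in the two thresholds remain open. For $k\ge11$, the thresholds are determined only up to the factor $c_k^{1/(k-2)}$.

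The rates in Theorem 3 and the logarithm in Proposition 2 are not claimed to be exact. Confidence intervals and unbounded code errors are not treated.

# Appendices

## A Proofs for identification and analytic localization

**Proof of Lemma 1.** Put $F(z)=Ee^{zZ}$, $F'(z)=E[Ze^{zZ}]$ and $G(z)=E[Ye^{zZ}]$. Put $H=L_{\mu_0}$ and $B=L_{\beta_0}$. As in Lemma 1 of CS, independence and $E[\xi\mid X,T]=0$ give
$$F=MH,\qquad F'=M'H+MH',\qquad G=\theta_0F'+MB .$$
Since $L_{S_\omega}=L_\mu(G-\theta F')-L_\beta F$, it follows that
$$L_{S_\omega}=(\theta_0-\theta)L_\mu HM'+M\{(\theta_0-\theta)L_\mu H'+L_\mu B-L_\beta H\}.$$
This vanishes at $\omega_0$, so $S_{\omega_0}=0$. The expression in braces is the transform of a measure on $[-2\ell,2\ell]$ with total variation at most $|\theta-\theta_0|\ell+2C_b$. Dividing that measure by $\theta-\theta_0$ gives $\lambda$. ∎

**Proof of Lemma 2.** The bound on the real axis is Jensen's inequality.

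Let $D\sim\mu$, and suppose $Ee^{(x+iy)D}=0$ with $0<|y|<\pi/(\ell+\varepsilon)$. By rescaling, changing the sign of $D$ and conjugating, we may assume $y=1$, $x\ge0$ and $\ell+\varepsilon<\pi$. If $\ell<\pi/2$, the real part of the expectation is positive. Hence $a=\pi-\ell$ satisfies $\varepsilon<a\le\pi/2\le\ell$.

For $u\in[a,\ell]$ and $|d|\le\ell$, we claim
$$(u-d)_+(|d|-a)\ge-(u+a)\sin(a+d). \tag{3}$$
There are three cases.

- If $d\le-a$, then $u-d\ge u+a$ and $|d|-a\ge\sin(|d|-a)=-\sin(a+d)$.
- If $d\ge a$, the left side is nonnegative and the right side is nonpositive.
- If $|d|\le a$, put $v=a+d\in[0,\pi]$. Since $u+a\le\pi$ and $\sin v\ge v(1-v/\pi)$,
$$(u-d)(a-|d|)\le(u+a-v)v\le(u+a)v(1-v/\pi)\le(u+a)\sin v .$$

The assumed zero gives $E[e^{xD}\sin(a\pm D)]=0$. By (3) and its reflection,
$$E[e^{xD}(|D|-a)f(D)]\ge0$$
whenever $f$ is a nonnegative combination of functions $(u\pm d)_+$ with $u\in[a,\ell]$.

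Let $f$ be the positive part of the affine function that agrees with $e^{-xd}$ at $d=\pm a$. On $[-\ell,\ell]$, it is either a positive multiple of $(u-d)_+$ with $u\in(a,\ell]$, or a nonnegative combination of $\ell-d$ and $\ell+d$. By convexity, $(|d|-a)(e^{-xd}-f(d))\ge0$. Therefore
$$E|D|-a\ge E[e^{xD}(|D|-a)f(D)]\ge0,$$
which contradicts $E|D|\le\varepsilon<a$. ∎

**Proof of Lemma 3.** Fix $h>\max\{\tau,2\pi/y_0\}$ and replace $\eta$ by $\eta/h$. It then suffices to prove $|\kappa_k|\le c_k\kappa_2$ when $\tau<1$ and $y_0>2\pi$.

Let $K=\log M$ on the zero-free strip, taken real on $\mathbb R$. Then $K(x)\ge0$ and $\operatorname{Re}K(x+iy)\le K(x)$. The Borel–Carathéodory inequality, on disks centered on the real axis, gives $K(x+iy)=O(e^{\tau|x|})$ for $|y|\le2\pi$. Cauchy's estimate gives the same bound for $K'$ when $|y|\le\pi$.

Suppose $f$ is analytic near the closed strip $|y|\le\pi$ and is $O(e^{\tau|x|})$ there. Integrate $f(x+s)/\{4\sinh^2(s/2)\}$ in $s$ around that strip. The only pole is $s=0$, with residue $f'(x)$, and the vertical sides contribute nothing in the limit because $\tau<1$. Hence
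$$f'(x)=\frac1{2\pi i}\int\rho_1(t)\{f(x+t+i\pi)-f(x+t-i\pi)\}\,dt .$$
Apply this first to $f=K'$ and then to $f(z)=K(z+i\pi)-K(z-i\pi)$. The result is
$$K''(x)=\frac1{2\pi^2}\int\rho(t-x)\log\frac{M(t)}{|M(t+2\pi i)|}\,dt .$$
The logarithm is nonnegative and $O(e^{\tau|t|})$, while $\rho$ and its derivatives are $O((1+|t|)e^{-|t|})$. Differentiating $k-2$ times at $x=0$ gives $|\kappa_k|\le c_k\kappa_2$.

Finally, $\rho_1^{(j)}/\rho_1$ is a polynomial in $v=-\tanh(t/2)\in(-1,1)$, so $c_k$ is finite. For $j=1,2,3,4$ these polynomials are
$$v,\qquad \tfrac12(3v^2-1),\qquad 3v^3-2v,\qquad 1-\tfrac{15}2v^2(1-v^2).$$
Each has modulus at most one. Since $\rho^{(j+j')}=\rho_1^{(j)}*\rho_1^{(j')}$, we get $|\rho^{(j)}|\le\rho$ for $j\le8$. ∎

The next proof uses two classical facts.

First, let $f$ be bounded and analytic in $\operatorname{Re}z>0$ and continuous up to the boundary. Then (Koosis, 1988, Chapter III)
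$$\log|f(x+iy)|\le\frac1\pi\int\frac{x\log|f(it)|}{x^2+(t-y)^2}\,dt . \tag{4}$$

Second, suppose a characteristic function agrees near zero with an analytic function. Then its moment-generating function is finite on an open interval around zero, and each finite endpoint of the maximal such interval is a singular point (Lukacs, 1970, Theorem 7.1.1).

**Proof of Theorem 1.** In both parts we use sequences $\nu_m\in\mathcal N$, $\Gamma_m=L_{\mu_{1m}}L_{\mu_{2m}}$ and $\Lambda_m=L_{\lambda_m}$ as in Definition 4. Put
$$U_m=\Gamma_mM_m'-\Lambda_mM_m .$$
By compactness, we may assume $\nu_m\to\nu\in\mathcal N$ weakly and $\Gamma_m\to\Gamma=L_{\mu_1}L_{\mu_2}$ locally uniformly, with $\mu_1,\mu_2\in\Pi$.

*Part 1.* If the conclusion fails, choose the sequences so that $\|U_m\|_m\le1/m$. The light-tail bound gives $M_m\to M$ locally uniformly.

Let $z_0$ be a zero of $M$ of order $q$. Take a circle centered at $z_0$ whose closed disk contains no other zero. For large $m$, since $\Lambda_m$ is entire,
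$$\oint\Gamma_m\frac{M_m'}{M_m}=\oint\frac{U_m}{M_m}\longrightarrow0 .$$
The left side tends to $2\pi i\,q\,\Gamma(z_0)$. Thus $\Gamma(z_0)=0$, so $\nu$ is masked, a contradiction.

*Part 2.* Choose the sequences so that $\|U_m\|_0\le1/m$. Then $\|\Lambda_mM_m\|_0\le\sigma+1$.

1. **Boundary control.** Put $v_m(t)=\log^+|\Lambda_m(it)|$. Then
$$v_m(t)\le|\Lambda_m(it)\phi_m(t)|+\log(1/|\phi_m(t)|).$$
Roughness and Cauchy–Schwarz give, uniformly in $m$,
$$\int_{|t|\ge u}\frac{v_m(t)}{1+t^2}\,dt\le A_1(u):=A(u)+C(1+u)^{-1/2}.$$

2. **Local boundedness.** The function $e^{\mp2\ell z}\Lambda_m(z)$ is bounded on $\pm\operatorname{Re}z\ge0$. By (4), for $x\ne0$,
$$\log^+|\Lambda_m(x+iy)|\le2\ell|x|+\frac1\pi\int\frac{|x|\,v_m(t)}{x^2+(t-y)^2}\,dt . \tag{5}$$
Integrate the kernel over $(x,y)\in[-R,R]^2$. The result is at most $2\pi R$ for all $t$, and at most $16R^3/t^2$ for $|t|>2R$. So $\log^+|\Lambda_m|$ is bounded in $L^1$ on every square. It is subharmonic, and hence locally uniformly bounded. By Montel's theorem, a subsequence of $\Lambda_m$ converges locally uniformly to an entire function $\Lambda$.

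3. **Growth.** For $y=0$ and $|x|\ge1$, split the integral in (5) at $|t|=u$. This gives
$$\log|\Lambda_m(x)|\le(2\ell+A_1(u))|x|+(1+u^2)A_1(0).$$
Since $A_1(u)\to0$, we obtain $\Lambda(x)=O(e^{(2\ell+\alpha)|x|})$ for every $\alpha>0$.

4. **The limit equation.** The variance bound gives pointwise convergence of $M_m$ and $M_m'$ on the imaginary axis. By Fatou's lemma and continuity, $\Gamma M'=\Lambda M$ on that axis. By Lemma 2,
$$K(z)=\int_0^z\Lambda/\Gamma$$
is analytic in a strip containing $\mathbb R$. Solving the differential equation gives $M(it)=e^{K(it)}$ for small real $t$. Since $e^K$ has no singular point on $\mathbb R$, the second classical fact shows that $M$ is entire.

5. **Conclusion.** Now $\Gamma M'=\Lambda M$ on $\mathbb C$. At a zero of $M$, the derivative $M'$ vanishes to lower order, so $\Gamma$ vanishes there. Thus $\nu$ is masked. Lemma 2 also gives $\Gamma(x)\ge e^{-2\varepsilon|x|}$. Hence $K'(x)=O(e^{(2\ell+2\varepsilon+\alpha)|x|})$, and integration gives the asserted growth. ∎

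## B Empirical-process and lower-bound lemmas

**Lemma 4** (Population discrepancy at a minimizer). *Under Assumptions 1–3, there is a random variable $\mathcal E_0$ with $E\mathcal E_0^2\le C/n$ such that every minimizer $\omega$ of $Q_n$ satisfies $\|L_{S_\omega}\|_0\le\mathcal E_0$.*

*If $\nu\in\mathcal N_{\rm light}(\tau)$ and $R\ge1$, there is also a variable $\mathcal E_R$ with $E\mathcal E_R^2\le C_R/n$ such that, outside an event of probability at most $C_R/n$, every minimizer satisfies $\|L_{S_\omega}\|_R\le\mathcal E_R$.*

**Proof.**

1. **The criterion at the truth.** The total variation of $\Psi_{\omega_0}$ is at most $U=|\xi|+2C_b$, and its mean is zero. Since $\|\cdot\|$ is a Hilbert norm, $E\|\widehat S_{\omega_0}\|^2\le EU^2/n$.

   Let $W_j=\{|Z-j|\le1+\ell\}$ and $p_j=P(W_j)$, and ignore indices with $p_j=0$. The measure $\chi_j\Psi_{\omega_0}$ has mean zero and vanishes off $W_j$. It therefore has mean zero conditionally on $W_j$. Conditioning on which observations fall in $W_j$ gives
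$$E\big[\|\chi_j\widehat S_{\omega_0}\|^2\,\big|\,\hat p_j\big]\le\frac{\hat p_j}nE[U^2\mid W_j]\le\frac{\hat p_j}n\Big(\frac{EU^4}{p_j}\Big)^{1/2}.$$
Since $E\sqrt{\hat p_j}\le\sqrt{p_j}$, summing over $j$ yields $EQ_n(\omega_0)\le C/n$.

2. **Uniform deviation.** Let hats denote sample versions of $F,F',G$, and put
$$V=|\widehat G-G|+C_\theta|\widehat F'-F'|+C_b|\widehat F-F| .$$
For every $\omega\in\Omega$,
$$|L_{\widehat S_\omega}(z)-L_{S_\omega}(z)|\le e^{\ell|\operatorname{Re}z|}V(z),\qquad EV(z)^2\le\frac CnE\big[(1+Y^2+Z^2)e^{2|\operatorname{Re}z||Z|}\big]. \tag{6}$$
The first claim follows with $\mathcal E_0=Q_n(\omega_0)^{1/2}+\|V\|_0$.

3. **The disk norm.** Fix a smooth compactly supported $\varphi$ that equals one on $[-1,1]$. For smooth compactly supported $f$, Fourier inversion and Cauchy–Schwarz give
$$\Big|\int f\,d\zeta\Big|\le C(\|f\|_{L^2}+\|f'\|_{L^2})\|\zeta\| .$$
Take $f(x)=e^{zx}\varphi(x-j)$ and $\zeta=\chi_j\widehat S_\omega$. This yields $\|L_\zeta\|_R\le C_Re^{R|j|}\|\zeta\|$. Now $\sum_j\chi_j=1$, and $\chi_j\widehat S_\omega=0$ when $\hat p_j=0$. Hence
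$$\|L_{\widehat S_\omega}\|_R^2\le C_RQ_n(\omega)\sum_je^{2R|j|}(1+j^2)\sqrt{\hat p_j}\le C_RQ_n(\omega)\big(\mathbb P_ne^{(4R+2)|Z|}\big)^{1/2}.$$
The last step uses $\hat p_j\le C_Re^{-(4R+2)|j|}\,\mathbb P_ne^{(4R+2)|Z|}$.

   On the light class, Chebyshev's inequality bounds this sample mean by a constant outside an event of probability $C_R/n$. The moment in (6) is bounded for $|z|=2R$, by Cauchy–Schwarz. Applying Cauchy's formula to $L_{\widehat S_\omega}-L_{S_\omega}$ proves the second claim with
$$\mathcal E_R=C_R\Big\{Q_n(\omega_0)^{1/2}+\int_0^{2\pi}V(2Re^{iu})\,du\Big\}. \qquad∎$$

For the lower bounds, put $r=\min\{C_q/2,C_\xi/6\}$.

**Lemma 5** (Hidden labels). *Let the covariate space be as in Theorem 3. Let $\vartheta_0=0$ and $\vartheta_1=\Delta$, where $0<\Delta\le\min\{C_\theta,r/\ell\}$. For $j=0,1$, suppose that:*

- *$\eta_j$ has a law in $\mathcal N$;*
- *$D_j$ is finitely valued and independent of $\eta_j$, with $|D_j|\le\ell$ and $E|D_j|<\varepsilon$;*
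- *$b_j$ is a function with $|b_j|\le r$;*
- *$Z_j=\eta_j+D_j$ has the law of a variable $Z$ that does not depend on $j$.*

*Put $e_j(z)=\vartheta_jz+E[b_j(D_j)\mid Z_j=z]$. If*
$$nE\{e_1(Z)-e_0(Z)\}^2\le r^2\qquad\text{and}\qquad nP(\Delta|Z|>r)\le1/16,$$
*then $\mathfrak R_n(\mathcal N)\ge\Delta^2/16$.*

**Proof.** Under hypothesis $j$, generate $Y$ from $(Z,D)$ as follows. Put $y=\vartheta_jZ+b_j(D)$. If $\Delta|Z|\le r$, let $Y\in\{\pm4r\}$ have mean $y$. Otherwise let $Y=y$. In both cases $|Y-y|\le6r\le C_\xi$.

Let $\mathsf P_j$ be the resulting law of $(Z_j,Y)$. On $\{\Delta|Z|\le r\}$,
$$\mathsf P_j(Y=4r\mid Z)=\tfrac12+e_j(Z)/(8r)\in[\tfrac14,\tfrac34].$$
Consequently
$$\int\big(\sqrt{d\mathsf P_0}-\sqrt{d\mathsf P_1}\big)^2\le\frac{E(e_1-e_0)^2}{32r^2}+2P(\Delta|Z|>r)\le\frac1{4n}.$$
The $n$-fold products are therefore within $1/2$ in total variation distance.

Let $X$ be uniform on $J$ points, and draw the values $D(x)$ independently from the law of $D_j$. Set $g_0=\bar g+D$ and $q_0=b_j(D)+\vartheta_jD$. Give $\eta$ the law of $\eta_j$, and generate $Y$ as above. Each resulting law has coefficient $\vartheta_j$. It lies in $\mathcal P(\mathcal N)$ unless the $L^1$ constraint fails, which has prior probability $o(1)$ as $J\to\infty$.

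Given distinct $X_1,\dots,X_n$, the pairs $(Z_i,Y_i)$ have law $\mathsf P_j^{\otimes n}$ under the prior mixture. The two mixtures are thus within $1/2+n^2/J$ in total variation distance. Any estimator therefore errs by at least $\Delta/2$ with probability at least $1/4-o(1)$ under some admissible law. Let $J\to\infty$. ∎

## C Proofs of the main results

**Proof of Theorem 2.** By Lemma 1, every minimizer $\omega=(\hat\theta_n,\mu,\beta)$ satisfies
$$|\hat\theta_n-\theta_0|\,s_R(\nu)\le\|L_{S_\omega}\|_R .$$
Since $|\hat\theta_n-\theta_0|\le2C_\theta$, Lemma 4 gives
$$E(\hat\theta_n-\theta_0)^2\le C_R\{1+s_R(\nu)^{-2}\}/n . \tag{7}$$
This holds with $R=0$ in general, and with any $R\ge1$ on the light class. It remains to bound $s_R$ from below.

*Case (a) with $2(\ell+\varepsilon)<h_\star$.* By Lemma 2, a masked law has no transform zero in $|\operatorname{Im}z|<\pi/(\ell+\varepsilon)$. If such a law belonged to $\mathcal N$, Lemma 3 would give
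$$|\kappa_k|\le c_k\max\{\tau,2(\ell+\varepsilon)\}^{k-2}\sigma^2<\delta, \tag{8}$$
which is impossible. Theorem 1(1) applies.

*Case (a) with small $\varepsilon$.* For $\mu\in\Pi$, convexity gives
$$|L_\mu(z)-1|\le\int(e^{|z||x|}-1)\,\mu(dx)\le\varepsilon(e^{\ell|z|}-1)/\ell . \tag{9}$$
Suppose $\nu_m\in\mathcal N$ is masked at radii $(\ell,\varepsilon_m)$ with $\varepsilon_m\to0$. Pass to a subsequence with $\nu_m\to\nu\in\mathcal N$. By (9), each disk is eventually free of zeros of $M_m$. By Hurwitz's theorem, $M$ has no zeros.

Lemma 3 then gives $|\kappa_k|\le c_k\tau^{k-2}\sigma^2<\delta$, a contradiction. So there is $\varepsilon_0>0$ such that no law in $\mathcal N$ is masked when $\varepsilon\le\varepsilon_0$, and Theorem 1(1) applies.

*Case (b).* Suppose $\inf_{\mathcal N}s_0=0$. The law supplied by Theorem 1(2) satisfies (8) for any $\tau$ strictly between $2(\ell+\varepsilon)$ and $h_\star$. This contradicts cumulant separation.

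*Case (c).* Suppose $\inf_{\mathcal N}s_0=0$. The law supplied by Theorem 1(2) satisfies (2) for some finite $\tau$ and $C_M$. This contradicts membership in $\mathcal N_{\rm heavy}$.

*Lower bound.* Fix $\nu\in\mathcal N$. Take $g_0=\bar g$, $q_0=0$ and an independent $\xi\sim N(0,C_\xi^2/2)$. The coefficients $0$ and $C_\theta/\sqrt n$ give sample laws with Kullback–Leibler divergence at most $C_\theta^2\sigma^2/C_\xi^2$. The two-point inequality (Tsybakov, 2009, Theorem 2.2) gives $\mathfrak R_n(\mathcal N)\ge c/n$. ∎

**Proof of Proposition 1.** The class is weakly closed, and its variances are at most $\psi_\eta^2$. It lies in a light class, because $x\eta\le\eta^2/\psi_\eta^2+\psi_\eta^2x^2/4$.

By (9), no $L_\mu$ with $\mu\in\Pi$ vanishes in $|z|\le R_0$. Every $M$ in the class has a zero in that disk, so no law is masked. Theorem 1(1) and (7) give the upper bound. The lower bound is proved as in Theorem 2. ∎

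**Proof of Theorem 3, code threshold.**

1. **Construction.** Choose $h\in(h_0,2(\ell+\varepsilon))$ and $u\in(\delta/h^k,\sigma^2/h^2)$. Put $a=h/2$, and choose $d_0\in(-\varepsilon,0]$ with $d_0+a<\ell$. For small $\Delta$, put $t=(2\Delta hu/r)^{1/2}$.

   Let $N$ be Poisson with mean $u$. Let $I_0,I_1$ be Bernoulli with odds $t,2t$ and means $p_0,p_1$. Take the three variables independent, and set
$$D_j=d_0+a(I_j-p_j),\qquad \eta_j=h(N-u)+a(I_{1-j}-p_{1-j}).$$
Both sums $\eta_j+D_j$ equal $Z=a(2N+I_0+I_1)+d_1$, where $d_1=d_0-hu-a(p_0+p_1)$.

2. **Membership.** For small $\Delta$, we have $|D_j|\le\ell$ and $E|D_j|<\varepsilon$. The variance of $\eta_j$ is $uh^2+O(t)\le\sigma^2$, and its $k$th cumulant is $uh^k+O(t)\ge\delta$. Its $p$th moment is bounded, and $|\phi|\ge e^{-2u}/2$. Hence both laws lie in $\mathcal N_{\rm sep}\cap\mathcal N_{\rm rough}$ when $C_0$ is large.

3. **Regressions.** Take
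$$b_0=rI_0/2+\Delta aI_0,\qquad b_1=rI_1/4-\Delta(aI_1+d_1).$$
These are functions of $D_0$ and $D_1$, respectively, and are bounded by $r$ for small $\Delta$. Moreover,
$$e_1(Z)-e_0(Z)=E\big[\Delta hN+\tfrac r4(I_1-2I_0)\,\big|\,Z\big].$$

4. **Odd values.** If $2N+I_0+I_1=2m+1$, then $N=m$, and $I_1=1$ with conditional probability $2/3$. The difference $e_1-e_0$ equals $\Delta hm$. Odd values occur on $\{I_0\ne I_1\}$, an event that is independent of $N$ and has probability $O(t)$.

5. **Even values.** If $2N+I_0+I_1=2m$, the odds of $(N,I_0,I_1)=(m-1,1,1)$ against $(m,0,0)$ are $o_m=2t^2m/u$. Since $o_mr/4=\Delta hm$, the difference equals
$$\frac{\Delta hm+o_m\{\Delta h(m-1)-r/4\}}{1+o_m}=\frac{\Delta h(m-1)o_m}{1+o_m}=O(\Delta t^2m^2).$$

It follows that $E(e_1-e_0)^2\le C\Delta^2t\le C\Delta^{5/2}$. Take $\Delta=cn^{-2/5}$ with $c$ small. Since $Ee^{|Z|}$ is bounded, both conditions of Lemma 5 hold for large $n$. ∎

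**Proof of Theorem 3, tail threshold.**

1. **The innovation.** Choose $h\in(h_0,\tau)$, and put $u=\delta/h^k$ and $v=\sigma^2-uh^2>0$. Under both hypotheses, let $\eta=h(N-u)+\sqrt v\,W$, where $N$ is Poisson with mean $u$ and $W$ is an independent standard Gaussian. For large $C_0$, this law lies in $\mathcal N_{\rm sep}\cap\mathcal N_{\rm light}(\tau)$.

   Its transform satisfies $M'=\{vz+uh(e^{hz}-1)\}M$. Its density $f$ therefore satisfies
$$xf(x)=-vf'(x)+uh\{f(x-h)-f(x)\}. \tag{10}$$
Since $f$ is a Gaussian location mixture, Cauchy–Schwarz and the Hermite norm identity give $\int(f^{(j)})^2/f\le j!/v^j$. Hence
$$\Phi(d):=f(\cdot-d)=\sum_{j\ge0}d^j\Phi_j,\qquad\|\Phi_j\|_{L^2(1/f)}\le(j!\,v^j)^{-1/2}.$$

2. **The code error.** Under both hypotheses, let $D$ be uniform on the points $d_j=j\varepsilon/m$, $0\le j\le m$. Then $E|D|=\varepsilon/2$, and $Z$ has density $f_Z=E\Phi(D)\ge f/(m+1)$. By (10), $zf_Z(z)=(\mathcal T\Phi)(z)$, where
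$$\mathcal Tg=E\big[Dg(D)+vg'(D)+uh\{g(D+h)-g(D)\}\big].$$
For scalar entire $g$, Cauchy's estimate gives $|\mathcal Tg|\le C\|g\|_{1+\varepsilon+h}$.

3. **Moment matching.** Let $P_0,\dots,P_m$ be the Lagrange polynomials for the nodes $d_j$, and put $w_j=\mathcal TP_j$. Then
$$|w_j|\le\frac{(Cm)^m}{j!\,(m-j)!}\le C_1^m .$$
The functional $g\mapsto\mathcal Tg-\sum_jw_jg(d_j)$ vanishes on polynomials of degree at most $m$. On a monomial of degree $q>m$, its modulus is at most $C^q$. Therefore
$$\Big\|\mathcal T\Phi-\sum_jw_j\Phi(d_j)\Big\|_{L^2(1/f)}\le\sum_{q>m}\frac{C^q}{\sqrt{q!\,v^q}}\le\frac{C_2^m}{\sqrt{m!}} .$$

4. **Conclusion.** Take $b_1=0$ and $b_0(d_j)=\Delta(m+1)w_j$. Then
$$(e_1-e_0)f_Z=\Delta\Big\{\mathcal T\Phi-\sum_jw_j\Phi(d_j)\Big\},\qquad E(e_1-e_0)^2\le\frac{\Delta^2(m+1)C_2^{2m}}{m!}.$$
Put $\Delta=C_3^{-m}$. Choose $C_3>1$ so large that $|b_0|\le r$ and the last bound is at most $r^2/m!$.

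   Let $m$ be the least integer with $m!\ge n$, so that $m\sim\log n/\log\log n$. Then $nP(\Delta|Z|>r)\le Cne^{-r/\Delta}\to0$. Lemma 5 gives the lower bound $C_3^{-2m}/16$. ∎

**Proof of Proposition 2.** It suffices to treat large $n$. Suppose $|\hat\theta_n-\theta_0|\ge n^{-1/2}$. By Lemmas 1 and 4,
$$|\hat\theta_n-\theta_0|\,s\le\mathcal E_0,\qquad s=\|\Gamma M'-L_\lambda M\|_0 .$$
Here $\Gamma$ is the transform of a probability measure on $[-2\ell,2\ell]$, and $\lambda$ has total variation at most $C\sqrt n$. The proposition follows once we show $s\ge c(\log n)^{-a'}$. Put $s'=s+n^{-1/2}$, and assume without loss that $s'\le1$.

1. **Polynomial approximation.** Let $t_0=\min\{1/\sigma,1/(8\ell)\}$. Then $\operatorname{Re}\phi\ge1/2$ on $[-t_0,t_0]$, and $\operatorname{Re}\Gamma\ge e^{-1}\cos1$ on $|z|\le4t_0$. Dividing by $\Gamma M$ and integrating gives
$$\Big|\log\phi(t)-\int_0^{it}L_\lambda/\Gamma\Big|\le Cs,\qquad|t|\le t_0 .$$
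As a function of $t$, the integral is analytic and $O(\sqrt n)$ on the disk of radius $4t_0$. Its Taylor polynomial $\Theta$ of degree $m=\lceil\log n\rceil$ therefore has error at most $C\sqrt n\,4^{-m}\le Cn^{-1/2}$ on $[-t_0,t_0]$. On that interval $\Theta$ is bounded and $|\phi-e^\Theta|\le Cs'$.

2. **Finite differences.** Fix an even integer $q$ with $q(a'/a-1)>a'$. Bernstein's inequality for polynomials gives $|\Theta^{(j)}|\le C_jm^j$ on $[-t_0/2,t_0/2]$. Hence $|(e^\Theta)^{(q)}|\le Cm^q$ there. The $q$th central difference of $\phi$ at zero, with step $u\le t_0/q$, now gives
$$E\{2\sin(u\eta/2)\}^q\le C\{s'+(um)^q\}.$$

3. **The tail bound.** Average over $u\in[0,1/x]$, where $x=m^{a'/a}$. On $\{|\eta|\ge x\}$, the average of the integrand is bounded below by a positive constant. Therefore
$$c_0m^{-a'}\le P(|\eta|\ge x)\le C\{s'+m^{-q(a'/a-1)}\}.$$
Both the last term and $n^{-1/2}$ are $o(m^{-a'})$. Hence $s\ge cm^{-a'}$ for large $n$. ∎

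## References

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bodik, J., and Thams, N. (2026). Extreme proxies for causal identification: deconfounding with outliers. arXiv:2610.34002.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

CausalSmith (2026). Contour instruments for partially linear models with cumulant-separated treatment noise. Manuscript, August 25.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Eremenko, A., and Fryntov, A. (2021). Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

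Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H., and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. *NeurIPS*; arXiv:2507.02275.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Levinson, N., and McKean, H. P. (1964). Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise. *Acta Mathematica* 112, 99–143.

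Lukacs, E. (1970). *Characteristic Functions*, second edition. Griffin.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *ICML*; arXiv:1711.00342.

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauß. *Mathematische Zeitschrift* 44, 612–618.

Michelen, M., and Sahasrabudhe, J. (2019). Central limit theorems and the geometry of polynomials. arXiv:1908.09020.

Nath, A., and Yuan, M. (2026). Linear regression beyond covariance: latent slope spectra from higher-order cumulants. arXiv:2610.17772.

Ostrovskii, I. V. (1962). On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. *Soviet Mathematics Doklady* 3, 433–437.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

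Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 2982–2993.
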